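# THE ROLE OF THE CONVEX TERM IN ZHONG'S COERCIVITY RESULT FOR NONRADIAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

For a prescribed convex, lower semicontinuous, proper function Ψ on a Banach space, we determine the weights for which the weighted Palais-Smale condition forces the coercivity of the functionals Φ + Ψ with Φ locally Lipschitz. The weights are continuous, at least 1, and bounded on bounded sets, but need not be radial. For functionals bounded from below outside a ball, it is necessary and sufficient that the weighted geodesic distance in the domain of Ψ tend to infinity with the norm. For functionals bounded from below everywhere, exactly one more case occurs: the closure of the domain is complete for this distance, and the sublevel sets of Ψ meet closed balls in compact sets. In all remaining cases we construct a counterexample with the given Ψ. In particular, for nondecreasing radial weights, Zhong's integral condition cannot be relaxed for any Ψ with unbounded domain.

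## 1. Introduction

Let $X$ be a real Banach space. We are concerned with functionals

$$I=\Phi+\Psi, \tag{1.1}$$

where $\Phi:X\to\mathbb R$ is locally Lipschitz and $\Psi:X\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous (l.s.c.), and proper. Throughout, Ψ is fixed, $D$ is its effective domain, and Φ varies.

For $u\in D$, let $m(u)$ be the least $\mu\in[0,+\infty]$ such that

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge-\mu\|v-u\|,\quad\forall v\ne u. \tag{1.2}$$

Here $\Phi^0(u;z)=\limsup_{x\to u,\,\lambda\to0^+}(\Phi(x+\lambda z)-\Phi(x))/\lambda$ is Clarke's derivative [5].

*Definition 1.1.* A *weight* is a continuous function $w:X\to[1,+\infty)$ which is bounded on bounded sets. The functional $I$ satisfies $(PS)_w$ if every sequence $(u_n)\subset D$ with $I(u_n)$ bounded and $w(u_n)m(u_n)\to0$ has a convergent subsequence.

The choice $w=1$ gives the Palais-Smale condition of [15], and $w(u)=1+\|u\|$ gives a condition of Cerami type [4]. Zhong's weights [18] are $w(u)=1+h(\|u\|)$, with $h\ge0$ continuous, nondecreasing, and such that

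$$\int_0^{+\infty}\frac{dr}{1+h(r)}=+\infty. \tag{1.3}$$

*Definition 1.2.* The *weighted length* of a curve γ is $L(\gamma)=\int\|\gamma'(t)\|/w(\gamma(t))\,dt$. For $u,v\in\overline D$, the distance $d(u,v)$ is the infimum of the weighted lengths of the polygonal lines joining $u$ to $v$ in $\overline D$.

If $u,v\in D$, the vertices may be taken in $D$, by continuity. For Cerami's weight this distance appears in Ekeland [10]. See Corvellec [7] for a general change of metric.

A functional is coercive if $I(u)\to+\infty$ as $\|u\|\to+\infty$. Čaklović, Li, and Willem [3] derived coercivity from the Palais-Smale condition for l.s.c., Gâteaux differentiable functionals bounded from below. Nonsmooth versions are in [11, 12], and versions on complete metric spaces are in [6, 13]. Zhong [18] treated the weights satisfying (1.3). Suzuki [17] removed the continuity of $h$ and showed that Zhong's condition is, in a sense, the weakest of its kind. Motreanu, Motreanu, and Paşca [14] obtained Zhong's result for the class (1.1), assuming instead of a global lower bound only that

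$$\liminf_{\|u\|\to+\infty}I(u)>-\infty. \tag{1.4}$$

Our purpose is to find, for each Ψ, all the weights to which the results of [14] extend. Two features appear which cannot be seen with Zhong's weights. First, (1.4) and boundedness from below can admit different classes of weights. Second, for functionals bounded from below, the answer depends on the compactness of the sublevel sets of Ψ, and not only on the metric space $(\overline D,d)$. In particular, completeness of this space does not suffice in general.

The sufficiency of hypothesis (H1) below is essentially contained in the metric theory [6, 7]. Our contributions are the additional case in Theorem 2.3 and the counterexamples in all other cases. To build them, we lower a coercive function in narrow tubes around curves of bounded weighted length. The main difficulty is to avoid creating Palais-Smale sequences on the boundaries of the tubes, since Ψ may be nowhere continuous and only directions pointing into $D$ count in (1.2).

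Section 2 states the results and derives their consequences. Section 3 proves the positive assertions, and Section 4 constructs the counterexamples.

## 2. Main results

Fix $u_0\in D$ and consider the following hypotheses.

- **(H1)** $d(u_0,u)\to+\infty$ as $\|u\|\to+\infty$, $u\in D$.
- **(H2)** The metric space $(\overline D,d)$ is complete.
- **(H3)** The set $\{u:\|u\|\le c,\ \Psi(u)\le c\}$ is compact for every $c$.

**LEMMA 2.1.** *The distance $d$ induces the norm topology. Hypothesis (H1) implies (H2), and the converse holds if the bounded subsets of $D$ are relatively compact. If (H2) fails, then $D$ contains an infinite polygonal line which tends to infinity and has finite weighted length.*

*Proof.* With $W(r)=\sup_{\|x\|\le r}w(x)$, we have

$$\frac{\min\{1,\|u-v\|\}}{W(\|u\|+1)}\le d(u,v)\le\|u-v\|. \tag{2.1}$$

Hence the topologies agree, and a $d$-Cauchy sequence either converges or tends to infinity in norm. Thus (H1) implies (H2). The partial converse follows from the Hopf-Rinow-Cohn-Vossen theorem: closed balls in a complete, locally compact length space are compact [2, Section 2.5].

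If (H2) fails, there are $x_j\in D$ with $\|x_j\|\to+\infty$ and $\sum d(x_j,x_{j+1})<+\infty$. Join them by polygonal lines in $D$ with summable weighted lengths. By (2.1), the resulting line crosses each shell $R\le\|u\|\le R+1$ only finitely many times, so it tends to infinity. □

Our first theorem gives the exact range of validity of [14, Theorem 2.3 and Corollary 2.4].

**THEOREM 2.2.** *For every Ψ and every weight $w$, the following are equivalent.*

*(i) Hypothesis (H1) holds.*

*(ii) For every locally Lipschitz Φ with $\alpha:=\liminf_{\|u\|\to+\infty}I(u)\in\mathbb R$, there is $(u_n)\subset D$ such that*

$$\|u_n\|\to+\infty,\qquad I(u_n)\to\alpha,\qquad w(u_n)m(u_n)\to0. \tag{2.2}$$

*(iii) For every locally Lipschitz Φ such that $I$ satisfies (1.4) and $(PS)_w$, the functional $I$ is coercive.*

The answer changes when (1.4) is replaced by a global lower bound.

**THEOREM 2.3.** *For every Ψ and every weight $w$, the following are equivalent.*

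*(i) Either (H1) holds, or both (H2) and (H3) hold.*

*(ii) For every locally Lipschitz Φ such that $I$ is bounded from below and satisfies $(PS)_w$, the functional $I$ is coercive.*

*Moreover, under (H2) and (H3), a sequence as in (2.2) exists whenever $\alpha\in\mathbb R$ and Φ is bounded from below on bounded sets. If (H1) and (H3) both fail, there is a locally Lipschitz Φ such that $I\ge0$, $I$ is not coercive, and $w(u)m(u)\ge1$ at all points of $D$ but one.*

The proofs occupy Sections 3 and 4. We first deduce that no convex term with unbounded domain, however fast it grows, allows one to relax (1.3).

**COROLLARY 2.4.** *Let $D$ be unbounded and let $w(u)=1+h(\|u\|)$, with $h\ge0$ continuous and nondecreasing. Then (H1) and (H2) are both equivalent to (1.3). Thus, if (1.3) fails, some functional $\Phi+\Psi$ is bounded from below, satisfies $(PS)_w$, and is not coercive.*

*Proof.* Since $d(u_0,u)\ge\int_{\|u_0\|}^{\|u\|}dr/(1+h(r))$, condition (1.3) implies (H1), and hence (H2).

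Suppose that (1.3) fails, and choose unit vectors $e_k$ with $x_k=u_0+2^ke_k\in D$. By convexity, this property persists when $(e_k)$ is replaced by a subsequence. We may therefore assume $\|e_i+e_j\|\ge2/3$ for all $i,j$. Indeed, if for some $k$ infinitely many $j$ satisfy $\|e_j+e_k\|<2/3$, we keep those $j$. Otherwise, we select the subsequence inductively.

For $a\ge b\ge0$, the norm $\|ae_i+be_j\|$ is at least $a-b$ and at least $2a/3-(a-b)$, hence at least $a/3$. So $\|u-u_0\|\ge2^k/6$ on $[x_k,x_{k+1}]$, and for large $k$,

$$d(x_k,x_{k+1})\le\frac{3\cdot2^k}{1+h(2^{k-3})}.$$

These numbers are summable, so (H2) fails. The last assertion follows from Theorem 2.3. □

We will use the following fact twice. If $B\subset X$ is bounded and not relatively compact, there is $\theta>0$ such that

$$\sup_{e\in B}\operatorname{dist}(e,E)>\theta\quad\text{for every finite-dimensional subspace }E. \tag{2.3}$$

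Otherwise, $B$ would be totally bounded.

**COROLLARY 2.5.** *Let $D$ be unbounded.*

*(a) Assertion (iii) of Theorem 2.2 holds for all weights satisfying (H2) if and only if the bounded subsets of $D$ are relatively compact.*

*(b) Assertion (ii) of Theorem 2.3 holds for all weights satisfying (H2) if and only if (H3) holds.*

*Proof.* By Lemma 2.1 and the two theorems, it suffices to find a weight satisfying (H2) but not (H1) when some bounded $B\subset D$ is not relatively compact. We may assume $0\in D$. Choose $x_n\in D$ with $\|x_n\|\to+\infty$. By (2.3), choose $e_n\in B$ at distance at least θ from the span of $x_1,\dots,x_n,e_1,\dots,e_{n-1}$. The segments $\Sigma_n=[e_n/2,(e_n+x_n)/2]\subset D$ are at mutual distance at least $\theta/2$. Set

$$w(u)=1+\|u\|^2\Big(1-\frac8\theta\operatorname{dist}\Big(u,\bigcup_n\Sigma_n\Big)\Big)^+.$$

Then $L(\Sigma_n)\le\|e_n\|+\pi/2$, so (H1) fails.

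The $\theta/8$-neighborhoods of the $\Sigma_n$ are bounded, they lie at mutual distance at least $\theta/4$, and $w=1$ outside them. A polygonal line of finite weighted length meets only finitely many of them, so it cannot tend to infinity. By Lemma 2.1, (H2) holds. □

*Remark 2.6.* Let $\Omega\subset\mathbb R^N$ be a bounded domain and $X=L^2(\Omega)$. Let $\Psi(u)=\int_\Omega|\nabla u|^2$ on $H_0^1(\Omega)$, and $\Psi=+\infty$ elsewhere. Then (H3) holds, but $D$ has bounded subsets which are not relatively compact. For the weight just constructed, $(PS)_w$ implies coercivity when $I$ is bounded from below, but not under (1.4) alone. If we keep the weight and replace Ψ by $0$, the space $(\overline D,d)$ is unchanged, yet the implication fails even for functionals bounded from below.

## 3. Proof of Theorems 2.2 and 2.3: the positive assertions

The function Ψ has a subgradient at some point [1]. We translate this point to the origin and transfer a continuous affine function from Ψ to Φ. This affects neither $m$ nor the hypotheses. So, here and in Section 4, we assume

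$$u_0=0,\qquad\Psi\ge\Psi(0)=0. \tag{3.1}$$

Write $I^c=\{u:I(u)\le c\}$ and $N(c,\sigma)=\{u\in I^c:w(u)m(u)\le\sigma\}$.

**LEMMA 3.1.** *Assume (H2), and let $a<b$ and $\sigma>0$. For every $x\in I^b$ there is $u\in I^a\cup N(b,\sigma)$ with $d(x,u)\le(b-a)/\sigma$.*

*Proof.* Ekeland's principle [9], applied to $f=\max\{I,a\}$ on $(\overline D,d)$, gives $u$ with

$$f(u)+\sigma d(x,u)\le f(x),\qquad f(v)\ge f(u)-\sigma d(u,v),\quad\forall v\in\overline D.$$

So $u\in I^b$ and $d(x,u)\le(b-a)/\sigma$. Suppose $I(u)>a$. For $v\in D$ and small $t>0$, we then have

$$I(u+t(v-u))\ge I(u)-\sigma t\|v-u\|/w(u)+o(t).$$

As in [14], the convexity of Ψ now gives (1.2) with $\mu=\sigma/w(u)$. □

Assume (H1) and $\alpha\in\mathbb R$. Given $\epsilon>0$, apply the lemma with $a=\alpha-\epsilon$, $b=\alpha+\epsilon$, $\sigma=\epsilon$, and $\|x\|$ large. Then $\|u\|\ge d(0,x)-2$ is as large as we wish. Hence $u\notin I^a$, and so $u\in N(b,\epsilon)$. This proves (i)⇒(ii) in Theorem 2.2. The implication (ii)⇒(iii) is immediate.

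The next proof uses a threshold level for the sublevel sets, in the spirit of Costa and Silva [8].

**LEMMA 3.2.** *Assume (H2) and (H3), and let $I$ be bounded from below. If $N(c,\sigma)$ is relatively compact for some $\sigma>0$, then $I^c$ is compact.*

*Proof.* The norm and Φ are bounded near any compact set $C\subset\overline D$. So (H3) shows that

$$\{u\in I^c:d(u,C)\le\epsilon\}\ \text{ is compact for some }\epsilon>0. \tag{3.2}$$

Let $N$ be the closure of $N(c,\sigma)$. Let $t^*$ be the supremum of the $t\le c$ for which $I^t$ is compact (possibly empty). By Lemma 3.1, for every $a<t^*$ the set $I^{t^*}$ lies within distance $(t^*-a)/\sigma$ of the compact set $I^a\cup N$. Thus $I^{t^*}$ is totally bounded, and hence compact.

If $t^*<c$, then Lemma 3.1 and (3.2), with $C=I^{t^*}\cup N$, show that $I^b$ is compact for some $b\in(t^*,c]$. This is impossible, so $t^*=c$. □

Now assume (H2) and (H3), and let $I$ be bounded from below and satisfy $(PS)_w$. Fix $c$. By $(PS)_w$, the set $C=\bigcap_{\sigma>0}\overline{N(c,\sigma)}$ is compact, and each of its neighborhoods contains $N(c,\sigma)$ for small σ. By (3.2) and Lemma 3.2, $I^c$ is compact. Hence $I$ is coercive. Together with the case (H1), this proves (i)⇒(ii) in Theorem 2.3.

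Finally, still under (H2) and (H3), let $\alpha\in\mathbb R$ and let Φ be bounded from below on bounded sets. Then $I$ is bounded from below. If no sequence satisfies (2.2), some set $N(\alpha+\sigma,\sigma)$ with $\sigma>0$ is bounded. Then Ψ is bounded on this set, which is therefore relatively compact. Lemma 3.2 makes $I^{\alpha+\sigma}$ compact, contrary to the definition of α.

## 4. Proof of Theorems 2.2 and 2.3: the counterexamples

### 4.1. Lowering a function along a curve

Let $J$ be $[1,4]$ or $[1,+\infty)$, and let $J^\circ$ be its interior.

*Definition 4.1.* A $C^\infty$ curve $\gamma:J\to D$ is *admissible* if:

(a) $L(\gamma)<+\infty$, and $\|\gamma(t)\|\to+\infty$ as $t\to+\infty$ when $J$ is unbounded;

(b) each compact arc of γ lies in the interior of $D\cap A$ relative to some finite-dimensional affine subspace $A$;

(c) there are an open set $U\supset\gamma(J^\circ)$ and a $C^2$ function $\tau:U\to J^\circ$ such that

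$$\tau(\gamma(t))=t,\qquad\tau'(u)y(u)=0,\qquad\text{where }y(u)=u-\gamma(\tau(u)). \tag{4.1}$$

For such a curve, put

$$k_\pm(t)=\Psi'(\gamma(t);\pm\gamma'(t))+\|\gamma'(t)\|/w(\gamma(t)),$$

where $\Psi'$ is the one-sided directional derivative. A finite convex function on an open convex subset of $\mathbb R^n$ is locally Lipschitz, and its directional derivative is jointly upper semicontinuous [16]. So, by (b), $\Psi\circ\gamma$ is locally Lipschitz, and $k_\pm$ are locally bounded and upper semicontinuous. Moreover, $k_-=-(\Psi\circ\gamma)'+\|\gamma'\|/w(\gamma)$ almost everywhere.

By upper semicontinuity, there is a continuous $k>k_-$ with $\int_J(k-k_-)\le1$. The function $g_\gamma(t)=-\Psi(\gamma(1))+\int_1^tk$ then satisfies

$$g_\gamma'>k_-,\qquad0\le g_\gamma+\Psi\circ\gamma\le L(\gamma)+1. \tag{4.2}$$

**LEMMA 4.2.** *Let γ be admissible, let $V$ be an open neighborhood of $\gamma(J)$, and let $F:X\to\mathbb R$ be Lipschitz. Let $g\in C^1(J)$ satisfy $g>F\circ\gamma$ at each finite endpoint of $J$, and put $\varphi=g+\Psi\circ\gamma$. Let $J_+,J_-\subset J$ be closed, with $J_+=\emptyset$ if $J$ is unbounded, and suppose that*

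$$\pm g'+k_\pm<0\quad\text{on }J_\pm. \tag{4.3}$$

*Then there are a closed set $T\subset U\cap V$ and a locally Lipschitz $\Phi\le F$, equal to $F$ outside $T$, with $I\circ\gamma\le\varphi$ on $J^\circ$ and with the following properties for $u\in T\cap D$ and $t=\tau(u)$.*

*(i) $\|u-\gamma(t)\|\le1$, $\Phi(u)\ge g(t)$, and $I(u)\ge\varphi(t)-1$.*

*(ii) If $\Phi(u)<F(u)$ and $w(u)m(u)<1$, then $t\notin J_+\cup J_-$ and $I(u)<\varphi(t)+1$.*

*(iii) We have $w(u)m(u)\ge1$, provided that $J_-=J$ and*

$$F^0(\gamma(s);-\gamma'(s))+k_-(s)<0,\quad\forall s\in J^\circ. \tag{4.4}$$

*Proof.* The set $S=\{t\in J:g(t)\le F(\gamma(t))\}$ is closed in $\mathbb R$ and contained in $J^\circ$. For $u\in U$ and $\delta\in\mathbb R$, write

$$t=\tau(u),\qquad y=y(u),\qquad\kappa=\tau'(u)\gamma'(t),\qquad v_\delta=\gamma(t)+\delta\gamma'(t).$$

By (4.1), $\kappa=1$ on the curve, and

$$\tau'(u)(v_\delta-u)=\delta\kappa,\qquad y'(u)(v_\delta-u)=-y+\delta(1-\kappa)\gamma'(t). \tag{4.5}$$

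*Step 1: the test points.* Fix $s\in S\cap J_\pm$. Since τ is $C^2$, we have $|1-\kappa|=O(\|y\|)$ near $\gamma(s)$. We claim that, for some small δ of sign ±, the inequalities

$$\kappa>0,\qquad|\delta|\,|1-\kappa|\,\|\gamma'(t)\|\le\|y\|, \tag{4.6}$$

$$\delta\kappa g'(t)+\Psi(v_\delta)-\Psi(u)+\|v_\delta-u\|/w(u)<0 \tag{4.7}$$

hold on an open neighborhood $N_s\subset U$ of $\gamma(s)$.

This is clear for (4.6). At $u=\gamma(s)$, the left side of (4.7) divided by $|\delta|$ tends to $\pm g'(s)+k_\pm(s)<0$ as $\delta\to0^\pm$. For a fixed small δ, the function $u\mapsto\Psi(v_\delta)$ is finite and continuous near $\gamma(s)$, by (b). Since Ψ is l.s.c., (4.7) persists near $\gamma(s)$.

Under the assumptions of (iii), the upper semicontinuity of $F^0$ lets us require in the same way that

$$F^0(u;v_\delta-u)+\Psi(v_\delta)-\Psi(u)+\|v_\delta-u\|/w(u)<0\quad\text{on }N_s. \tag{4.8}$$

*Step 2: the function Φ.* Choose a continuous $r:J\to(0,1]$ such that, for $t\in S$, the closed ball $B_t$ of center $\gamma(t)$ and radius $r(t)$ has the following properties:

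- $B_t\subset U\cap V$;
- $\Psi\ge\Psi(\gamma(t))-1$ on $B_t$;
- $B_t\subset\bigcup_sN_s$ if $t\in J_+\cup J_-$.

This is possible because a constant radius works on each compact subset of $S$.

Let Λ be a Lipschitz constant of $F$. Take a nondecreasing $M\in C^1(J)$, constant if $J$ is bounded, with $M>\Lambda$ and $(M-\Lambda)r\ge F\circ\gamma-g$. Define

$$G(u)=g(t)+M(t)\|y\|,\qquad T=\{u\in U:G(u)\le F(u)\}.$$

If $u\in T$, then $(M(t)-\Lambda)\|y\|\le F(\gamma(t))-g(t)$, so $t\in S$ and $u\in B_t$.

The set $T$ is closed in $X$. Indeed, if $u_j\in T$ and $u_j\to u$, then $(\tau(u_j))$ is bounded by (a), and so has a limit point $s\in S$. Then $u\in B_s\subset U$, and $u\in T$ by continuity.

Set $\Phi=\min\{F,G\}$ on $U$ and $\Phi=F$ on $X\setminus T$. These open sets cover $X$, and the two definitions agree on their intersection. So Φ is locally Lipschitz. Property (i) and the inequality $I\circ\gamma\le\varphi$ follow from the construction.

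*Step 3: the estimates for $m$.* Let $z=v_\delta-u$. By (4.5), as $x\to u$ and $\lambda\to0^+$,

$$y(x+\lambda z)=(1-\lambda)y(x)+\lambda\delta(1-\kappa)\gamma'(t)+o(\lambda).$$

Therefore

$$G^0(u;z)\le\delta\kappa g'(t)+\delta\kappa M'(t)\|y\|+M(t)\big(|\delta|\,|1-\kappa|\,\|\gamma'(t)\|-\|y\|\big). \tag{4.9}$$

Let $u\in T\cap D$ with $t\in J_+\cup J_-$. Then $u$ lies in some $N_s$, and we use the corresponding δ. We have $\delta M'(t)\le0$, since $\delta>0$ occurs only when $M$ is constant. Thus (4.6) and (4.9) give $G^0(u;z)\le\delta\kappa g'(t)$.

If $\Phi(u)<F(u)$, then $\Phi=G$ near $u$, and (4.7) yields $w(u)m(u)\ge1$. Under the assumptions of (iii), the same conclusion holds also when $\Phi(u)=F(u)$, by (4.7), (4.8), and $\Phi^0\le\max\{F^0,G^0\}$.

Finally, let $u\in T\cap D$ satisfy $\Phi(u)<F(u)$ and $I(u)\ge\varphi(t)+1$. Then $y\ne0$, and (4.9) with $\delta=0$ gives

$$\Phi^0(u;\gamma(t)-u)+\Psi(\gamma(t))-\Psi(u)\le\varphi(t)-I(u)\le-1\le-\|y\|.$$

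So $m(u)\ge1$, which completes the proof of (ii). □

### 4.2. A locally finite family of curves

**LEMMA 4.3.** *Suppose that (H1) fails, and let $B\subset D$ be bounded and not relatively compact. Then there are admissible curves $\gamma_n:[1,4]\to D$ with images $\Gamma_n$, functionals $\ell_n\in X^*$, and constants $R,c>0$ such that:*

*(i) $L(\gamma_n)\le R$, $\|\gamma_n\|\le R$ on $[1,2]$, $\Psi(\gamma_n(1))\le1+\sup_B\Psi$, and $\|\gamma_n(3)\|\to+\infty$;*

*(ii) $\ell_n(\gamma_n(t))=t$, and for $j<n$ we have $\ell_n=0$ on $\Gamma_j$ and $\operatorname{dist}(\gamma_n(1),\operatorname{span}\Gamma_j)\ge c$;*

*(iii) no sequence of points taken from distinct sets $\Gamma_n$ converges.*

*Proof.* Since (H1) fails, there are polygonal lines $p_n:[1,4]\to D$ with $p_n=0$ on $[1,2]$, $\|p_n(3)\|\to+\infty$, and $\sup_nL(p_n)<+\infty$. We first move them apart.

Let $\rho(x)$ be the supremum of the $s\in(0,1]$ such that $\sup w\le2\inf w$ on the open ball of center $x$ and radius $s$. The function ρ is positive and 1-Lipschitz. Set

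$$\beta=1+\sup_{e\in B}\|e\|,\qquad\eta(x)=\frac{\rho(x)}{2(\beta+\|x\|)}.$$

Starting from $Y_0=\{0\}$, use (2.3) to choose inductively $e_n,f_n\in B$ as follows. Let $E_n$ be the span of $Y_{n-1}$ and the vertices of $p_n$. Take $e_n$ with $\operatorname{dist}(e_n,E_n)\ge\theta$, and $f_n\notin Z_n:=E_n+\mathbb Re_n$. Put $Y_n=Z_n+\mathbb Rf_n$ and

$$q_n=p_n+\eta(p_n)(e_n-p_n).$$

This is a Lipschitz curve in a polytope contained in $D\cap Z_n$, and it equals $\eta(0)e_n$ on $[1,2]$.

Since $\|q_n-p_n\|\le\rho(p_n)/2$, we have $w(p_n)\le2w(q_n)$. Also $|(\eta\circ p_n)'|\le\|p_n'\|/(\beta+\|p_n\|)$, so $\|q_n'\|\le2\|p_n'\|$ almost everywhere. Together with the choice of $e_n$, this gives

$$L(q_n)\le4L(p_n),\qquad\operatorname{dist}(q_n(t),Y_{n-1})\ge\theta\,\eta(p_n(t)). \tag{4.10}$$

Suppose that $q_{n_i}(t_i)\to x$, with $n_1<n_2<\cdots$. Since $q_{n_{i-1}}(t_{i-1})\in Y_{n_i-1}$, (4.10) gives $\eta(p_{n_i}(t_i))\to0$. The points $p_{n_i}(t_i)$ are bounded, so they also converge to $x$. Thus $\eta(x)=0$, which is false. Hence the curves $q_n$ satisfy (iii).

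We now make them admissible. The space $Z_n$ is spanned by points of $D$, and $0\in D$. So $D\cap Z_n$ has an interior point $o_n$ relative to $Z_n$. Extend $q_n$ to $\mathbb R$ by constants, let $q_n^\epsilon$ be its mollification at scale $\epsilon<1/5$, and set

$$\gamma_n(t)=(1-\epsilon-\epsilon t)q_n^\epsilon(t)+\epsilon o_n+\epsilon tf_n.$$

Varying $o_n$ and the coefficient $\epsilon t$ shows that $\gamma_n(t)$ is interior to $D\cap Y_n$ relative to $Y_n$. Choose $\ell_n\in X^*$ vanishing on $Z_n$ with $\ell_n(f_n)=1/\epsilon$. Then $\ell_n(\gamma_n(t))=t$, and (4.1) holds with $\tau=\ell_n$ on $U=\{1<\ell_n<4\}$.

As $\epsilon\to0$, we have $\gamma_n\to q_n$ uniformly and $\gamma_n'\to q_n'$ in $L^1$. Moreover, $\Psi(\gamma_n(1))\le\Psi(e_n)+\epsilon(\Psi(o_n)+\Psi(f_n))$. Take $\epsilon=\epsilon_n$ so small that

$$\Psi(\gamma_n(1))\le\Psi(e_n)+1,\qquad L(\gamma_n)\le L(q_n)+1,\qquad\|\gamma_n-q_n\|\le\theta\eta(0)/(2n).$$

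Then (i)–(iii) hold with $c=\theta\eta(0)/2$. □

By (ii) and (iii), the compact sets $\Gamma_n$ have pairwise disjoint open neighborhoods $V_n$ which form a locally finite family.

### 4.3. The three cases

Assume that (H1) fails.

**Case 1: (H3) fails.** Apply Lemma 4.3 to a noncompact set $B$ of the form appearing in (H3). We first construct a function $F$ which increases both along rays from the origin and along every $\gamma_n$. Put

$$\delta_n=\min\Big\{\frac1n,\frac{\operatorname{dist}(0,\Gamma_n)}{1+R/c}\Big\}>0,$$

$$b_n(u)=\min\Big\{(\ell_n(u)-1)^+,\ 4\Big(1-\frac{\operatorname{dist}([0,u],\Gamma_n)}{\delta_n}\Big)^+\Big\}.$$

Each $b_n$ is nonnegative, Lipschitz, and nondecreasing along rays from the origin. The supports of the $b_n$ form a locally finite family. Otherwise, points of distinct sets $\Gamma_n$ would accumulate on some segment $[0,u]$.

We claim that

$$b_j(\gamma_n(1))=0,\quad\forall j,n. \tag{4.11}$$

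For $j\ge n$, this follows from $\ell_j(\gamma_n(1))\le1$. For $j<n$, take $x\in\Gamma_j$ and $\lambda\in[0,1]$, and let $\Delta=\|\lambda\gamma_n(1)-x\|$. Then $\Delta\ge\lambda c$, so $\|x\|\le\Delta+\lambda R\le(1+R/c)\Delta$. Thus $\Delta\ge\delta_j$, which proves (4.11).

Define $F_0=\|\cdot\|$ and $F_n=F_{n-1}+a_nb_n$. Near $\gamma_n(t)$, for $1<t<4$, we have $b_n=\ell_n-1$. Hence

$$F_n^0(\gamma_n(t);-\gamma_n'(t))\le\operatorname{Lip}(F_{n-1})\|\gamma_n'(t)\|-a_n.$$

Choose $a_n>0$ so large that (4.4) holds for $F_n$ and $\gamma_n$.

The function $F=\lim F_n$ is nonnegative and locally Lipschitz. It satisfies $F((1-\lambda)x)\le F(x)-\lambda\|x\|$ for $\lambda\in[0,1]$, and consequently

$$F^0(u;-u)\le-\|u\|,\quad\forall u\in X. \tag{4.12}$$

For $j>n$, the support of $b_j$ lies in $\{\ell_j\ge1\}$ and so misses $\Gamma_n$. By local finiteness, we may shrink $V_n$ so that $F=F_n$ on $V_n$.

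Let $K=R+2+\sup_B\Psi$ and

$$g_n(t)=g_{\gamma_n}(t)+K+K_n\big((t-3)^+\big)^2.$$

By (4.11), $g_n(1)>R\ge F_n(\gamma_n(1))$. Choose $K_n>0$ with $g_n(4)>F_n(\gamma_n(4))$. Lemma 4.2, applied to $\gamma_n,V_n,F_n,g_n$ with $J_-=[1,4]$ and $J_+=\emptyset$, provides $T_n$ and $\Phi_n$. Define

$$\Phi=\Phi_n\ \text{ on }V_n,\qquad\Phi=F\ \text{ outside the closed set }\bigcup_nT_n. \tag{4.13}$$

Then Φ is locally Lipschitz, and $I\ge0$ by (4.2) and Lemma 4.2(i). Since $I(\gamma_n(3))\le R+1+K$, the functional is not coercive.

On each $T_n\cap D$ we have $wm\ge1$, by Lemma 4.2(iii). At every other point of $D\setminus\{0\}$, we take $v=0$ in (1.2) and obtain $m\ge1$ from (3.1) and (4.12). In particular, $(PS)_w$ holds. This also proves the last assertion of Theorem 2.3.

**Case 2: (H3) holds and (H2) fails.** We construct one admissible curve on $J=[1,+\infty)$. Let $x_1,x_2,\dots$ be the vertices of the line given by Lemma 2.1. Choose $c_j>0$ with $\sum c_j=1$ and $\sum c_j(\|x_j\|+\Psi(x_j))<+\infty$. Put $o=\sum c_jx_j$, and let $A_n$ be the affine hull of $o,x_1,\dots,x_n$.

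For small $s_1,\dots,s_n$, the point $o+\sum_{j\le n}s_j(x_j-o)$ is a convex series of the same kind. It belongs to $D$, since Ψ is convex and l.s.c. So $o$ is interior to $D\cap A_n$ relative to $A_n$. The same is then true of $x_j'=(1-\epsilon_j)x_j+\epsilon_jo$, for $j\le n$ and $0<\epsilon_j<1$. If the $\epsilon_j$ are small enough, the line with vertices $x_j'$ still tends to infinity and has finite weighted length.

After subdivision, the segments of this line form an infinite connected graph, and only finitely many edges meet each ball. By König's lemma, the graph contains a simple infinite path. Round each corner of this path within the convex hull of the two adjacent edges. We do so inside pairwise disjoint balls which have summable radii and meet no other edges. The result is an injective $C^\infty$ curve γ with $\gamma'\ne0$ which satisfies (a) and (b).

To obtain (c), use a partition of unity on $J$ to find a smooth $\ell:J\to X^*$ with $\ell(t)\gamma'(t)=1$. The function $H(u,t)=\ell(t)(u-\gamma(t))$ satisfies $\partial_tH(\gamma(s),s)=-1$. Near each $\gamma(s)$ with $s\in J^\circ$, the implicit function theorem gives a smooth solution $t=\tau(u)$ of $H=0$, along which $\partial_tH\ne0$.

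Since γ is injective and tends to infinity, on a smaller neighborhood $\tau(u)$ is the unique zero of $H(u,\cdot)$ for which $\|u-\gamma(t)\|$ is least. So the local solutions fit together. Differentiating $H(u,\tau(u))=0$ in the direction $y(u)$, and using $\ell(\tau(u))y(u)=0$, we obtain (4.1).

Apply Lemma 4.2 with $V=X$, $F=\|\cdot\|$, $J_-=J$, $J_+=\emptyset$, and

$$g=g_\gamma+1+\|\gamma(1)\|+\Psi(\gamma(1)).$$

Then $I\ge0$, and $I$ is bounded along γ by (4.2). So $I$ is not coercive. If $w(u)m(u)<1$, Lemma 4.2(ii) gives $\Phi(u)=F(u)$, that is, $I(u)=\|u\|+\Psi(u)$. Thus (H3) implies $(PS)_w$.

Cases 1 and 2 prove (ii)⇒(i) in Theorem 2.3. For (iii)⇒(i) in Theorem 2.2, one case remains.

**Case 3: (H2) and (H3) hold.** Since (H1) fails, Lemma 2.1 shows that some bounded $B\subset D$ is not relatively compact. Take the curves of Lemma 4.3, and let $F=\|\cdot\|$.

Fix $\chi\in C^1([1,4])$ which is positive at $1$ and $4$, negative on $[5/4,3/2]$, and zero on $[2,3]$, with

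$$\chi'<0\ \text{ on }J_+=[1,5/4],\qquad\chi'\ge0\ \text{ on }J_-=[3/2,4].$$

Put $g_n=g_{\gamma_n}+K_n\chi$ and $\varphi_n=g_n+\Psi\circ\gamma_n$. For $K_n$ large, the hypotheses of Lemma 4.2 hold, and

$$\varphi_n\le-n\ \text{ on }[5/4,3/2],\qquad\varphi_n\ge0\ \text{ on }[2,4],\qquad\varphi_n(3)\le R+1. \tag{4.14}$$

Apply that lemma in each $V_n$, and define Φ by (4.13).

If $u\in T_n\cap D$ and $\|u\|>R+1$, then $\tau(u)>2$, and so $I(u)\ge-1$. Outside the sets $T_n$ we have $I\ge0$. Hence (1.4) holds. Since $I(\gamma_n(3))\le R+1$, the functional is not coercive.

To check $(PS)_w$, let $I(u_j)$ be bounded and $w(u_j)m(u_j)<1$ for all $j$. If $\Phi(u_j)=\|u_j\|$ for infinitely many $j$, then (H3) gives a convergent subsequence. Otherwise, for large $j$ we have $u_j\in T_{n_j}$ and $\Phi(u_j)<F(u_j)$. Lemma 4.2(ii) and (4.14) give $I(u_j)<1-n_j$, so $(n_j)$ is bounded. By Lemma 4.2(i), $(u_j)$ is bounded and $(\Phi(u_j))$ is bounded from below. Thus $(\Psi(u_j))$ is bounded, and (H3) again gives a convergent subsequence.

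This completes the proof of both theorems. □

## References

[1] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[2] D. Burago, Yu. Burago, and S. Ivanov, *A Course in Metric Geometry*, Graduate Studies in Mathematics, vol. 33, American Mathematical Society, Providence, 2001.

[3] L. Čaklović, S. J. Li, and M. Willem, *A note on Palais-Smale condition and coercivity*, Differential Integral Equations **3** (1990), no. 4, 799–800.

[4] G. Cerami, *An existence criterion for the critical points on unbounded manifolds*, Istit. Lombardo Accad. Sci. Lett. Rend. A **112** (1978), no. 2, 332–336.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[6] J.-N. Corvellec, *A note on coercivity of lower semicontinuous functions and nonsmooth critical point theory*, Serdica Math. J. **22** (1996), 57–68.

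[7] J.-N. Corvellec, *Quantitative deformation theorems and critical point theory*, Pacific J. Math. **187** (1999), 263–279.

[8] D. G. Costa and E. A. de B. e Silva, *The Palais-Smale condition versus coercivity*, Nonlinear Anal. **16** (1991), 371–381.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[10] I. Ekeland, *Convexity Methods in Hamiltonian Mechanics*, Springer, Berlin, 1990.

[11] D. Goeleven, *A note on Palais-Smale condition in the sense of Szulkin*, Differential Integral Equations **6** (1993), no. 5, 1041–1043.

[12] D. Motreanu and V. V. Motreanu, *Coerciveness property for a class of non-smooth functionals*, Z. Anal. Anwendungen **19** (2000), no. 4, 1087–1093.

[13] D. Motreanu and V. V. Motreanu, *Coercivity properties for sequences of lower semicontinuous functions on metric spaces*, Abstr. Appl. Anal. **2013** (2013), Article ID 268650.

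[14] D. Motreanu, V. V. Motreanu, and D. Paşca, *A version of Zhong's coercivity result for a general class of nonsmooth functionals*, Abstr. Appl. Anal. **7** (2002), no. 11, 601–612.

[15] D. Motreanu and P. D. Panagiotopoulos, *Minimax Theorems and Qualitative Properties of the Solutions of Hemivariational Inequalities*, Kluwer Academic Publishers, Dordrecht, 1999.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] T. Suzuki, *On the relation between the weak Palais-Smale condition and coercivity given by Zhong*, Nonlinear Anal. **68** (2008), 2471–2478.

[18] C.-K. Zhong, *A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity*, Nonlinear Anal. **29** (1997), no. 12, 1421–1431.
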